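\documentclass[11pt]{amsart}
\usepackage{amssymb,amsthm,times}
\usepackage[hmargin=1in,height=8.5in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=magenta]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assump}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}

\title[A short proof for the bail-out dividend problem]{A short proof of threshold optimality in the bounded-rate bail-out dividend problem for spectrally negative Markov additive models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper revisits the bail-out dividend problem with a bounded dividend rate, driven by a spectrally negative Markov additive process with finitely many regimes. Noba, P\'erez and Yu proved that a regime-modulated refraction-reflection strategy is optimal, provided that the increments have finite mean and that the drift exceeds the maximal dividend rate in each regime of bounded variation. We give a short proof under the same assumptions. First, we read the thresholds off the concave value function and show, path by path, that over a period of length $h$ the resulting strategy loses $O(h^2)$ if the surplus stays on one side of the threshold, and $O(h)$ otherwise. Second, we add up these losses and let $h$ tend to zero. The proof uses no scale functions, smooth fit, It\^o formula or iteration over regimes.
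\end{abstract}

\maketitle

\noindent{\small\textbf{Keywords:} Refraction-reflection strategy, capital injection, bounded dividend rate, regime switching, concavity, pathwise comparison.}

\section{Introduction}

In the bail-out form of de Finetti's problem, shareholders receive dividends from a company and must supply capital, at a proportional cost, to keep its surplus non-negative. They seek to maximize the expected net present value (NPV) of the dividends less the cost of the injections. When the surplus is a spectrally negative L\'evy process and dividends are unrestricted, Avram, Palmowski and Pistorius \cite{APP} showed that reflection at zero and at an upper barrier is optimal. When the dividend rate is bounded, the upper reflection is replaced by \emph{refraction}: dividends are paid at the maximal rate above a threshold and not at all below it. This was proved by P\'erez, Yamazaki and Yu \cite{PYY}, building on the fluctuation theory in \cite{KL,PY}.

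Regime switching was treated for diffusions by Jiang and Pistorius \cite{JP} and, with injections and bounded rates, by Zhu and Yang \cite{ZY}. Noba, P\'erez and Yu \cite{NPY} then solved the bounded-rate problem for spectrally negative Markov additive processes with finitely many regimes. Under finite-mean conditions and a drift condition (Assumptions \ref{A1}--\ref{A3} below), they showed that refraction-reflection with one threshold per regime is optimal. Their proof first solves a single-regime problem with a terminal payoff, by means of scale functions, smooth fit and a verification lemma. It then couples the regimes by a contraction argument.

Later work removed scale functions from related problems. The papers \cite{N21,NPYa} treat refraction in a single regime, and \cite{MNPY} treats unrestricted dividends with regime switching. They differentiate the NPV by perturbing sample paths, and they still pass through smoothness and a verification lemma. The work closest to ours in method is that of Noba \cite{N26} on general Markov additive processes. It avoids It\^o's formula by applying dynamic programming to concave functions between dividend dates. It concerns dividends paid at discrete times and their unrestricted limit, rather than bounded rates. For the theorem of \cite{NPY} itself, we know of no proof other than the original one.

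The aim of this paper is to prove that theorem directly. We never compute or differentiate an NPV, and we handle all regimes and both types of path variation at once. The value function $V$ is bounded and concave in the initial capital, so in each regime $i$ we can choose a maximizer $b(i)$ of $x\mapsto V(x,i)-x$. The optimality of these thresholds follows in two steps.
\begin{itemize}
\item[(i)] We consider a horizon $h$ with final payoff $V$. If the refracted-reflected surplus stays on one side of the threshold, no other dividend rate brings the surplus closer to the threshold or requires less capital. The loss relative to any other rate is then due to discounting alone and is $O(h^2)$. On all other paths it is $O(h)$.
\item[(ii)] We add these losses over consecutive periods of length $h$. The surplus spends zero time at the threshold, so the sum vanishes as $h\downarrow0$.
\end{itemize}
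Only the elementary half of the dynamic programming principle is needed. We also construct the controlled process, so no result from the papers above is assumed. The argument does not yield the scale-function formulas or the iterative algorithm of \cite{NPY}, which are not part of the statement of its main theorem.

Several ingredients are known. The reduction to minimal injections and the concavity of $V$ are standard, as is placing a threshold where the slope of $V$ passes through one; see \cite{KS,N26,RRS}. Summing one-period losses is a classical device of dynamic programming. In the construction of the process, the role of the time spent at the threshold comes from \cite{KL}, and monotone approximation of the drift is used in \cite{CPRY}. Our contribution is the pathwise estimate of Lemma \ref{lem:path} and its use in place of the verification and fixed point arguments, together with an elementary proof that the time at the threshold is zero.

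Section \ref{sec2} collects preliminaries on L\'evy processes and reflection. Section \ref{sec3} formulates the problem and states the theorem. Steps (i) and (ii) are carried out in Sections \ref{sec4} and \ref{sec5}. Appendix \ref{secA} proves the dynamic programming inequality and constructs the controlled process.

\section{Preliminaries on L\'evy processes and reflection}\label{sec2}

\subsection{Spectrally negative L\'evy processes}\label{sec:levy}
Let $Y$ be a L\'evy process without positive jumps, started at zero, with Laplace exponent $\psi$. Thus $\bE[e^{\theta Y(t)}]=e^{t\psi(\theta)}$ for $t,\theta\ge0$. We use two standard consequences of the L\'evy--Khintchine formula; see \cite[Chapters I and VII]{B}. As $\theta\to\infty$, we have $\psi(\theta)=O(\theta^2)$. Moreover, $\psi(\theta)/\theta$ tends to the drift of $Y$ if $Y$ has bounded variation, and to $+\infty$ otherwise. We also use that any L\'evy process with $\bE|Y(1)|<\infty$ satisfies $\bE[\sup_{s\le1}|Y(s)|]<\infty$; see \cite[Theorem 25.18]{S}.

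\begin{lemma}\label{lem:pos}
If $\psi(\theta)\to\infty$ as $\theta\to\infty$, then $\limsup_{s\downarrow0}\bP(Y(s)>0)>0$.
\end{lemma}

\begin{proof}
We use the second moment method. There are arbitrarily large $\theta$ with $\psi(2\theta)\le5\psi(\theta)$. Otherwise, for a large $\theta$, the sequence $\psi(2^n\theta)$ would grow at least like $5^n$, whereas it is $O(4^n)$. For such $\theta$, put $s=1/\psi(\theta)$. By the Cauchy--Schwarz inequality,
\[
e=\bE[e^{\theta Y(s)}]\le1+\bE[e^{2\theta Y(s)}]^{1/2}\,\bP(Y(s)>0)^{1/2}\le1+e^{5/2}\,\bP(Y(s)>0)^{1/2}.
\]
Since $s\to0$ as $\theta\to\infty$, the claim follows.
\end{proof}

\subsection{Reflection at zero}\label{sec:refl}
Let $X$ be a c\`adl\`ag path with $X(0)\ge0$, and let $\ell\ge0$ be a bounded measurable function of time. Put
\begin{equation}\label{eq:refl}
L^\ell(t):=\int_0^t\ell(s)\,ds,\qquad R^\ell(t):=\sup_{s\le t}\big(L^\ell(s)-X(s)\big)^+,\qquad U^\ell:=X-L^\ell+R^\ell .
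\end{equation}
This is Skorokhod's reflection of $z=X-L^\ell$. The function $R^\ell$ is the smallest non-negative non-decreasing $R$ with $z+R\ge0$. It starts at zero, and $dR^\ell$ is carried by $\{t:U^\ell(t)=0\}$. From \eqref{eq:refl} and the resulting formula $U^\ell(t)=z(t)\vee\sup_{s\le t}(z(t)-z(s))$, we read off three properties.
\begin{itemize}
\item[(R1)] Each of $|L^\ell(t)-L^{k}(t)|$, $|R^\ell(t)-R^{k}(t)|$ and $|U^\ell(t)-U^{k}(t)|$ is at most $\int_0^t|\ell(s)-k(s)|\,ds$.
\item[(R2)] If $\ell\le k$ on $[0,t]$, then $R^\ell(t)\le R^{k}(t)$ and $U^\ell(t)\ge U^{k}(t)$.
\item[(R3)] Applied to the path $U^\ell(t)+X(t+\cdot)-X(t)$ and the rate $\ell(t+\cdot)$, formula \eqref{eq:refl} gives $L^\ell(t+\cdot)-L^\ell(t)$, $R^\ell(t+\cdot)-R^\ell(t)$ and $U^\ell(t+\cdot)$.
\end{itemize}

\section{The bail-out dividend problem with regime switching}\label{sec3}

The model and the assumptions are those of \cite[Section 3]{NPY}.

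\subsection{Spectrally negative Markov additive processes}
Let $H$ be a continuous-time Markov chain on a finite set $E$, which leaves state $i$ at rate $q_i\ge0$. While $H=i$, the process $X$ evolves as a spectrally negative L\'evy process $X^i$. At each switch from $i$ to $j$, it jumps by an independent copy of a random variable $J_{ij}\le0$. The chain, the L\'evy processes and these copies are independent.

We write $\bP_{(x,i)}$ for the law of $(X,H)$ started at $(x,i)$, and $(\cF(t))_{t\ge0}$ for the usual augmentation of its natural filtration. The law $\bP_{(x,i)}$ is that of $(x+X,H)$ under $\bP_{(0,i)}$. Given $\cF(t)$, the process $(X(t+\cdot)-X(t),H(t+\cdot))$ has law $\bP_{(0,H(t))}$.

\subsection{The control problem}
Fix a unit cost of capital $\beta>1$, maximal dividend rates $\delta:E\to[0,\infty)$ and discount rates $r:E\to(0,\infty)$. Write
\[
\Lambda(t):=\int_0^tr(H(s))\,ds,\qquad \delta_+:=\max_i\delta(i),\qquad r_+:=\max_ir(i),\qquad r_-:=\min_ir(i).
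\]
A \emph{dividend rate} is a progressively measurable process $\ell$ with $0\le\ell(t)\le\delta(H(t))$. An \emph{admissible strategy} is a pair $\pi=(L,R)$ in which $L=L^\ell$ for a dividend rate $\ell$, and $R$ is adapted, right-continuous and non-decreasing, with $R(0-)=0$,
\[
X-L+R\ge0\qquad\text{and}\qquad \bE_{(x,i)}\Big[\int_{[0,\infty)}e^{-\Lambda(t)}\,dR(t)\Big]<\infty .
\]
For $x\ge0$ and $i\in E$, its expected NPV and the value function are
\[
V_\pi(x,i):=\bE_{(x,i)}\Big[\int_{[0,\infty)}e^{-\Lambda(t)}\big(dL(t)-\beta\,dR(t)\big)\Big],\qquad V(x,i):=\sup_{\pi\text{ admissible}}V_\pi(x,i).
\]
The following assumptions are in force from now on.

\begin{assump}\label{A1}
$\bE[X^i(1)]>-\infty$ for every $i\in E$.
\end{assump}
\begin{assump}\label{A2}
$\bE[-J_{ij}]<\infty$ for all $i\ne j$.
\end{assump}
\begin{assump}\label{A3}
Whenever $X^i$ has bounded variation, its drift $c(i)$ satisfies $c(i)>\delta(i)$.
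\end{assump}

For a dividend rate $\ell$, let $V_\ell$ denote the expected NPV of the pair $(L^\ell,R^\ell)$ in \eqref{eq:refl}.

\begin{lemma}\label{lem:concave}
Each pair $(L^\ell,R^\ell)$ is admissible, and $V=\sup_\ell V_\ell$. For each $i\in E$, the function $V(\cdot,i)$ is bounded, concave, non-decreasing and $\beta$-Lipschitz on $[0,\infty)$.
\end{lemma}

\begin{proof}
We can realize $X-X(0)$ as the sum of the switching jumps and of the processes $X^j$, each run for the time that $H$ has spent in $j$. Assumptions \ref{A1} and \ref{A2} therefore give $m:=\max_i\bE_{(0,i)}[\sup_{s\le1}|X(s)|]<\infty$. Splitting $[0,t]$ into unit intervals, we obtain
\begin{equation}\label{eq:Rbound}
\bE_{(x,i)}[R^\ell(t)]\le\delta_+t+m(t+1)\qquad\text{for all $x\ge0$, $i\in E$ and $\ell$.}
\end{equation}
By Fubini's theorem, $\int_{[0,\infty)}e^{-\Lambda}\,dA=\int_0^\infty r(H)e^{-\Lambda}A\,dt$ for non-decreasing $A$ with $A(0-)=0$. With \eqref{eq:Rbound}, this shows that $(L^\ell,R^\ell)$ is admissible and that $V_\ell(x,i)$ is bounded uniformly in $(x,i,\ell)$. It also gives $V=\sup_\ell V_\ell$, because every admissible $(L^\ell,R)$ has $R\ge R^\ell$.

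Now realize all initial values $x$ under $\bP_{(0,i)}$. The dividend rates then form a convex set that does not depend on $x$, and
\[
V_\ell(x,i)=\bE_{(0,i)}\Big[\int_0^\infty r(H(t))e^{-\Lambda(t)}\Big(L^\ell(t)-\beta\sup_{s\le t}\big(L^\ell(s)-x-X(s)\big)^+\Big)dt\Big].
\]
This expression is jointly concave in $(x,\ell)$. It is non-decreasing and $\beta$-Lipschitz in $x$, since $\int_0^\infty r(H)e^{-\Lambda}\,dt=1$. Taking the supremum over $\ell$ proves the remaining claims.
\end{proof}

The gain from using $\ell$ up to time $h$ and then receiving $V$ is
\[
G^\ell(h):=\int_{[0,h]}e^{-\Lambda(t)}\big(dL^\ell(t)-\beta\,dR^\ell(t)\big)+e^{-\Lambda(h)}V(U^\ell(h),H(h)).
\]
The next inequality comes from conditioning on the path up to time $h$; the details are in Appendix \ref{secA}.

\begin{proposition}\label{prop:dp}
For $x\ge0$, $i\in E$ and $h>0$, we have $V(x,i)\le\sup_\ell\bE_{(x,i)}[G^\ell(h)]$.
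\end{proposition}

\subsection{Regime-modulated refraction-reflection strategies}
Given $b:E\to[0,\infty)$, the \emph{refraction-reflection strategy} $\pi^b$ is the pair $(L^\ell,R^\ell)$ whose rate solves
\begin{equation}\label{eq:feedback}
\ell(t)=\delta(H(t))\,1_{\{U^\ell(t)>b(H(t))\}},\qquad t\ge0.
\end{equation}
We denote this rate by $\ell^b$, and the associated processes by $L^b$, $R^b$, $U^b$ and $G^b$. The following result, also proved in Appendix \ref{secA}, shows that $\pi^b$ is well defined. It is admissible by Lemma \ref{lem:concave}.

\begin{proposition}\label{prop:exist}
For every $b:E\to[0,\infty)$, $x\ge0$ and $i\in E$, equation \eqref{eq:feedback} has a $\bP_{(x,i)}$-a.s.\ unique solution. It has the following properties.
\begin{itemize}
\item[(a)] Almost surely, $U^b(t)\ne b(H(t))$ for Lebesgue-almost every $t$.
\item[(b)] Given $\cF(t)$, the process $\big(U^b(t+\cdot),H(t+\cdot),L^b(t+\cdot)-L^b(t),R^b(t+\cdot)-R^b(t)\big)$ has the law of $(U^b,H,L^b,R^b)$ under $\bP_{(U^b(t),H(t))}$.
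\end{itemize}
\end{proposition}

We can now state the main theorem of \cite{NPY}, together with a description of the thresholds.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{A1}, \ref{A2} and \ref{A3} hold. For each $i\in E$, the function $x\mapsto V(x,i)-x$ attains its maximum on $[0,\infty)$. If $b^*(i)$ is any maximizer, for each $i$, then $\pi^{b^*}$ is optimal:
\[
V(x,i)=V_{\pi^{b^*}}(x,i)\qquad\text{for all $x\ge0$ and $i\in E$.}
\]
\end{theorem}

\section{An auxiliary problem with a short horizon}\label{sec4}

\subsection{Choice of the thresholds}
Put $g(x,i):=V(x,i)-x$. By Lemma \ref{lem:concave}, $g(\cdot,i)$ is concave and tends to $-\infty$ at infinity. Its difference quotients lie in $[-1,\beta-1]$, so it is $\beta$-Lipschitz. Hence it has a maximizer $b^*(i)<\infty$. In this section and the next, we fix such maximizers and write $b=b^*$. By concavity,
\begin{equation}\label{eq:peak}
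g(\cdot,i)\text{ is non-decreasing on }[0,b(i)]\text{ and non-increasing on }[b(i),\infty).
\end{equation}

\subsection{A pathwise comparison}
Let $Z(t):=U^b(t)-b(H(t))$. For $h>0$ and $n\ge0$, define
\[
C^h_n:=\Big\{\inf_{nh\le t\le(n+1)h}Z(t)\le0\le\sup_{nh\le t\le(n+1)h}Z(t)\Big\}.
\]
Outside this event, the surplus stays strictly on one side of the threshold during $[nh,(n+1)h]$. The next lemma is the heart of the proof.

\begin{lemma}\label{lem:path}
For every dividend rate $\ell$ and every $h>0$, almost surely,
\[
G^\ell(h)\le G^b(h)+2\beta\delta_+h\,\big(r_+h+1_{C^h_0}\big).
\]
\end{lemma}

\begin{proof}
Integration by parts and the identity $L^\ell=X+R^\ell-U^\ell$ give
\begin{equation}\label{eq:G}
G^\ell(h)=\int_0^hr(H(t))e^{-\Lambda(t)}\big(L^\ell(t)-\beta R^\ell(t)\big)\,dt+e^{-\Lambda(h)}\big(X(h)+S^\ell\big),
\end{equation}
where
\[
S^\ell:=g(U^\ell(h),H(h))-(\beta-1)R^\ell(h).
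\]
Write $S^b$ for $S^{\ell^b}$. By (R1), replacing $\ell$ with $\ell^b$ changes each of $L^\ell$, $R^\ell$ and $U^\ell$ by at most $\delta_+h$ on $[0,h]$. So the integral in \eqref{eq:G} changes by at most $2\beta\delta_+r_+h^2$, and $S^\ell-S^b\le2\beta\delta_+h$.

It remains to show that $S^\ell\le S^b$ outside $C^h_0$. There are two cases.

(i) Suppose that $Z<0$ on $[0,h]$. Then $\ell^b=0\le\ell$ on $[0,h]$, and (R2) gives
\[
U^\ell(h)\le U^b(h)<b(H(h))\qquad\text{and}\qquad R^\ell(h)\ge R^b(h).
\]

(ii) Suppose that $Z>0$ on $[0,h]$. Then $\ell^b=\delta(H)\ge\ell$ and $U^b>0$ on $[0,h]$. By (R2), and because $R^b$ grows only when $U^b=0$,
\[
U^\ell(h)\ge U^b(h)>b(H(h))\qquad\text{and}\qquad R^\ell(h)\ge0=R^b(h).
\]

In both cases, $S^\ell\le S^b$ follows from \eqref{eq:peak} and $\beta>1$.
\end{proof}

\section{Optimality of the refraction-reflection strategy}\label{sec5}

\begin{proof}[Proof of Theorem \ref{thm:main}]
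Proposition \ref{prop:dp} and Lemma \ref{lem:path} give, for all $y\ge0$ and $j\in E$,
\[
V(y,j)\le\bE_{(y,j)}[G^b(h)]+2\beta\delta_+h\,\big(r_+h+\bP_{(y,j)}(C^h_0)\big).
\]
Apply this at $(y,j)=(U^b(nh),H(nh))$, multiply by $e^{-\Lambda(nh)}$ and take expectations under $\bP_{(x,i)}$. By Proposition \ref{prop:exist}(b) and the bound $\Lambda(nh)\ge r_-nh$,
\[
\bE_{(x,i)}[G^b(nh)]\le\bE_{(x,i)}[G^b((n+1)h)]+2\beta\delta_+h\,e^{-r_-nh}\big(r_+h+\bP_{(x,i)}(C^h_n)\big).
\]
We have $G^b(0)=V(x,i)$. Since $V$ is bounded and $\pi^b$ is admissible, $\bE_{(x,i)}[G^b(nh)]\to V_{\pi^b}(x,i)$ as $n\to\infty$. Summing over $n$ therefore yields
\begin{equation}\label{eq:sum}
0\le V(x,i)-V_{\pi^b}(x,i)\le2\beta\delta_+e^{r_-h}\,\bE_{(x,i)}\Big[\int_0^\infty e^{-r_-t}\Big(r_+h+1_{C^h_{\lfloor t/h\rfloor}}\Big)dt\Big].
\end{equation}
The process $Z$ is c\`adl\`ag, so it has countably many jumps. By Proposition \ref{prop:exist}(a), almost surely, almost every $t$ is thus a continuity point of $Z$ with $Z(t)\ne0$. Near such a point, $Z$ keeps its sign and stays away from zero. The indicator in \eqref{eq:sum} then vanishes for all small $h$. By dominated convergence, the right-hand side of \eqref{eq:sum} tends to $0$ as $h\downarrow0$.
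\end{proof}

\begin{remark}
Apart from integrability, the absence of positive jumps and Assumption \ref{A3} are used only in the proof of Lemma \ref{lem:null}, to ensure that
\begin{equation}\label{eq:cond}
\limsup_{s\downarrow0}\bP\big(X^j(s)>\delta(j)s\big)>0\qquad\text{for every }j\in E.
\end{equation}
The same proof therefore gives Theorem \ref{thm:main} when the $X^i$ have jumps of both signs and the $J_{ij}$ are real-valued, provided that all $X^i(1)$ and $J_{ij}$ are integrable and \eqref{eq:cond} holds.
\end{remark}

\appendix
\section{Proofs of the auxiliary results}\label{secA}

\subsection{Proof of Proposition \ref{prop:dp}}
Fix $(x,i)$ and a dividend rate $\ell$. Each $L^\ell(k/n)$ is almost surely a Borel function of the path of $(X,H)$ stopped at $k/n$. For almost every $t$, the rate $\ell(t)$ is the limit of $n\big(L^\ell(k/n)-L^\ell((k-1)/n)\big)$ with $k=\lfloor nt\rfloor$. After a change on a $dt\otimes d\bP_{(x,i)}$-null set, we may thus assume that $\ell(t)$ is a Borel function of $t$ and of the path stopped at $t$. By truncation, we may also assume that $0\le\ell(t)\le\delta(H(t))$ for every path.

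Now condition on the path up to time $h$. The process $\big(U^\ell(h)+X(h+\cdot)-X(h),H(h+\cdot)\big)$ then has law $\bP_{(U^\ell(h),H(h))}$, and $\ell(h+\cdot)$ is a dividend rate for it. By (R3) and the definition of $V$, the conditional expectation of $\int_{(h,\infty)}e^{-\Lambda}(dL^\ell-\beta\,dR^\ell)$ is at most $e^{-\Lambda(h)}V(U^\ell(h),H(h))$. Hence $V_\ell(x,i)\le\bE_{(x,i)}[G^\ell(h)]$. Take the supremum over $\ell$ and use Lemma \ref{lem:concave}.\qed

\subsection{Time spent at the threshold}
Let $Y(t):=X(t)-\int_0^t\delta(H(s))\,ds$. Note that $U^\ell-Y$ is non-decreasing for every dividend rate $\ell$.

\begin{lemma}\label{lem:null}
Let $b:E\to[0,\infty)$, and let $U$ be a progressively measurable process such that $U-Y$ is non-decreasing. Then, almost surely, $U(t)\ne b(H(t))$ for almost every $t$.
\end{lemma}

\begin{proof}
By Assumption \ref{A3} and Section \ref{sec:levy}, the Laplace exponent of $X^j(t)-\delta(j)t$ tends to infinity for each $j$. So Lemma \ref{lem:pos} gives \eqref{eq:cond}.

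Fix $j\in E$ and $T>0$, and put $\chi(t):=1_{\{U(t)=b(j),\,H(t)=j\}}$. If $\chi(t)=1$ and $Y(t+s)>Y(t)$, then $U(t+s)>b(j)$, so $\chi(t+s)=0$. On $\{H(t)=j\}$, the conditional probability of $\{Y(t+s)>Y(t)\}$ given $\cF(t)$ is at least $p(s):=e^{-q_js}\,\bP(X^j(s)>\delta(j)s)$. Therefore
\[
p(s)\,\bE_{(x,i)}\Big[\int_0^T\chi(t)\,dt\Big]\le\bE_{(x,i)}\Big[\int_0^T|\chi(t+s)-\chi(t)|\,dt\Big].
\]
As $s\downarrow0$, the right-hand side tends to $0$, by continuity of translations in $L^1$ and bounded convergence. Since $\limsup_{s\downarrow0}p(s)>0$, the expectation on the left is zero.
\end{proof}

\subsection{Proof of Proposition \ref{prop:exist}}
(i) \emph{Comparison and uniqueness.} Let $f\le\tilde f$ be functions on $[0,\infty)\times E$ that are non-decreasing in the first variable. Suppose that, along a given path, two rates satisfy $\ell=f(U^\ell,H)$ and $k=\tilde f(U^{k},H)$. We claim that $U^k\le U^\ell$.

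The function $\Delta:=U^k-U^\ell$ has locally bounded variation, with $\Delta(0)=0$ and $d\Delta=(\ell-k)\,dt+dR^k-dR^\ell$. On $\{\Delta>0\}$ we have $\ell\le k$ and $U^k>0$, so $d\Delta\le0$ on this set. The chain rule for Stieltjes integrals, with the convexity of $y\mapsto(y^+)^2$ used at the jumps, gives
\[
(\Delta(t)^+)^2\le2\int_{(0,t]}\Delta(s)^+\,d\Delta(s)\le0.
\]
This proves the claim. Taking $f=\tilde f$ shows that \eqref{eq:feedback} has at most one solution along each path.

(ii) \emph{Existence and property} (a). Let $f_n(u,j):=\delta(j)\min\{1,n(u-b(j))^+\}$. By (R1),
\[
|f_n(U^\ell(t),H(t))-f_n(U^k(t),H(t))|\le n\delta_+\int_0^t|\ell(s)-k(s)|\,ds .
\]
So Picard iteration, started from the zero rate, converges along every path to a dividend rate $\ell_n$ with $\ell_n=f_n(U^{\ell_n},H)$. Since $f_n\le f_{n+1}$, step (i) shows that $U^{\ell_n}$ decreases to a progressively measurable limit $U\ge0$.

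The process $U-Y$ is non-decreasing, so Lemma \ref{lem:null} applies to $U$. At every $t$ with $U(t)\ne b(H(t))$, we have
\[
\ell_n(t)\to\ell(t):=\delta(H(t))\,1_{\{U(t)>b(H(t))\}} .
\]
Almost surely, this holds for almost every $t$, and then (R1) gives $U=U^\ell$. Thus $\ell$ solves \eqref{eq:feedback}, and (a) holds.

(iii) \emph{Property} (b). Step (ii) defines the solution as a measurable function of the path $(X,H)$, and this function is the same for all initial states. By (R3), the rate $\ell^b(t+\cdot)$ solves \eqref{eq:feedback} for the path $\big(U^b(t)+X(t+\cdot)-X(t),H(t+\cdot)\big)$. Given $\cF(t)$, this path has law $\bP_{(U^b(t),H(t))}$. Property (b) now follows from the uniqueness in step (i) and from (R3).\qed

\begin{thebibliography}{99}

\bibitem{APP} F. Avram, Z. Palmowski and M. R. Pistorius. On the optimal dividend problem for a spectrally negative L\'evy process. \emph{Ann. Appl. Probab.} 17 (2007), 156--180.

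\bibitem{B} J. Bertoin. \emph{L\'evy Processes}. Cambridge University Press, 1996.

\bibitem{CPRY} I. Czarna, J.-L. P\'erez, T. Rolski and K. Yamazaki. Fluctuation theory for level-dependent L\'evy risk processes. arXiv:1712.00050.

\bibitem{JP} Z. Jiang and M. Pistorius. Optimal dividend distribution under Markov regime switching. \emph{Finance Stoch.} 16 (2012), 449--476.

\bibitem{KS} N. Kulenko and H. Schmidli. Optimal dividend strategies in a Cram\'er--Lundberg model with capital injections. \emph{Insurance Math. Econom.} 43 (2008), 270--278.

\bibitem{KL} A. E. Kyprianou and R. L. Loeffen. Refracted L\'evy processes. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 46 (2010), 24--44.

\bibitem{MNPY} D. Mata L\'opez, K. Noba, J.-L. P\'erez and K. Yamazaki. Optimal dividends and capital injection: a general L\'evy model with extensions to regime-switching models. arXiv:2306.12374.

\bibitem{N21} K. Noba. On the optimality of the refraction--reflection strategies for L\'evy processes. arXiv:2110.09560.

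\bibitem{N26} K. Noba. Stochastic control with dividend payments and capital injections for Markov additive processes. arXiv:2604.00190.

\bibitem{NPYa} K. Noba, J.-L. P\'erez and K. Yamazaki. Refraction strategies in stochastic control: optimality for a general L\'evy process model. arXiv:2308.08183.

\bibitem{NPY} K. Noba, J.-L. P\'erez and X. Yu. On the bailout dividend problem for spectrally negative Markov additive models. \emph{SIAM J. Control Optim.} 58 (2020), 1049--1076. arXiv:1901.03021.

\bibitem{PY} J.-L. P\'erez and K. Yamazaki. On the refracted--reflected spectrally negative L\'evy processes. \emph{Stochastic Process. Appl.} 128 (2018), 306--331.

\bibitem{PYY} J.-L. P\'erez, K. Yamazaki and X. Yu. On the bail-out optimal dividend problem. \emph{J. Optim. Theory Appl.} 179 (2018), 553--568.

\bibitem{RRS} J.-F. Renaud, A. Roch and C. Simard. An optimization dichotomy for capital injections and absolutely continuous dividend strategies. \emph{Math. Oper. Res.}, doi:10.1287/moor.2024.0768.

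\bibitem{S} K. Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.

\bibitem{ZY} J. Zhu and H. Yang. Optimal financing and dividend distribution in a general diffusion model with regime switching. \emph{Adv. in Appl. Probab.} 48 (2016), 406--422.

\end{thebibliography}

\end{document}
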